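# How Long Matching Pursuit Selects Correct Blocks: A Sharp Law for Random Redundant Block Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*— Worst-case conditions keep Matching Pursuit in the correct blocks of a dictionary in $\mathbb R^d$ only while these blocks span roughly $\sqrt d$ dimensions, yet random signals do much better in simulations. We show that, in a Gaussian model with highly redundant blocks, this advantage is temporary, and we compute its duration. The model has $N$ blocks of rank $K$ with $P$ atoms each, of which $m$ blocks are active. We assume $\log(dN)\ll\log P\ll K$ and $mK\ll d$. Either the Gaussian data are rounded to a fine grid with a parity rule and the pursuit is pure, or they are left unrounded and each step is damped by the factor $1-1/d$. Let $m_*=\sqrt{2d\log P}/K$ and fix $\delta\in(0,1)$. If $m\le(1-\delta)m_*$, then with high probability no signal ever leads to a wrong block. If $m\ge(1+\delta)m_*$, then with high probability a random signal does, and the logarithm of the time of its first error is asymptotic to $\frac{mK}{2}\log\frac{m^2}{m^2-m_*^2}$. In this model, the typical and worst-case thresholds for exact block selection therefore coincide, constant included.**

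## I. Introduction

Matching Pursuit (MP) [1] expands a signal over a redundant dictionary by repeatedly removing the contribution of the atom that best matches the residual. When the signal is sparse, one would like the algorithm to use only the atoms from which the signal was built. Tropp's exact recovery condition [2] ensures this for Orthogonal Matching Pursuit (OMP), and Gribonval and Vandergheynst [3] showed that it applies to MP as well.

Peotta and Vandergheynst [4] carried this theory to dictionaries whose blocks are very coherent internally and incoherent with each other. They proved that MP never leaves the $m$ correct blocks if $m<(1-\xi)/(2K\mu_B)$. Here $K$ is the rank of the blocks, $\mu_B$ is the block coherence and $\xi$ is the disparity. They also observed a large gap with practice: in one experiment the theory covered 2 blocks, while more than 99% of random signals on 11 blocks were handled correctly. They attributed the gap to worst-case analysis and asked for a refinement.

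Later guarantees are mostly of two kinds. Uniform ones compare the coherence between subspaces with a measure of how well the correct atoms cover their span [5]–[7]. Those for random models go much further, but they concern a limited number of iterations [8]–[10]. This costs nothing for OMP, which stops once it has found the support. MP generally runs forever, however, and the property studied in [4] concerns all of its iterations. It is therefore a question about long-time dynamics. Davis, Mallat and Avellaneda [11] described these dynamics as chaotic, using a solvable low-dimensional example, experiments and a stochastic model. Their work does not determine whether, or when, a typical residual reaches the exponentially small region in which a wrong atom wins.

We answer both questions for random dictionaries with $P$ atoms per block, when $\log(dN)\ll\log P\ll K$ and $mK\ll d$. The proof needs either a fine rounding of the dictionary or a slight damping of the steps. There is a critical number of blocks $m_*$, which exceeds $1/(2K\mu_B)$ only by a factor of order $\log P$. Below it, all signals are treated correctly forever. Above it, most signals eventually produce an error, and we obtain the time of this error to first order in the exponent. When $m\gg m_*$, this time is
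$$P^{(1+o(1))\,d/(mK)}.$$
Thus random signals bring no gain in the threshold for exact selection, although errors come far too late to be seen in an experiment.

The bounds showing that errors do not come earlier follow the arguments of [6]–[8]. Our contribution is the proof that errors do occur, at the matching time. The pursuit is deterministic, and it reuses the same atoms over a time much larger than the size of the dictionary, so its steps cannot be treated as independent. We show by counting that the residual nevertheless explores the sphere about as fast as independent random points would. Two borrowed ideas enter the count. One is the link between Jacobians and entropy in ergodic theory [12]. The other is the successive decoding and encoding of sparse superposition codes [13], [14].

Section II introduces the model and the deterministic properties that we need from it. Section III states the main theorem and proves the guarantees of correct selection. Section IV shows that the residual cannot be predicted from the past output of the pursuit. Section V deduces that it meets a wrong atom in time. Section VI discusses the scope of the result.

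## II. Regular Block Dictionaries

All spaces are real, logarithms are natural, and arithmetic is exact. A dictionary is a finite union of blocks $B_i$, each consisting of unit vectors and closed under change of sign. We write $\Pi_i$ for the orthogonal projection onto $V_i=\operatorname{span}(B_i)$, and $V_I=\sum_{i\in I}V_i$. The pursuit with step $\theta\in(0,1]$ starts from $r_0=f$ and computes
$$a_t\in\arg\max_a\langle r_t,a\rangle,\qquad r_{t+1}=r_t-\theta\langle r_t,a_t\rangle a_t. \tag{1}$$
Ties are broken by a fixed ordering of the atoms, and the pursuit stops if $r_t=0$. Pure MP is the case $\theta=1$. We put
$$x_t=r_t/\|r_t\|,\qquad q_t=\langle x_t,a_t\rangle .$$

*Definition 1:* For $f\in V_I$, the *first error time* $\tau$ is the least $t$ such that $a_t\notin\bigcup_{i\in I}B_i$. We set $\tau=\infty$ if there is no such $t$.

As in the examples of [4], all blocks will be images of one redundant pattern.

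*Definition 2:* Let $\zeta_1,\dots,\zeta_P\in\mathbb R^K$ and $G_1,\dots,G_N\in\mathbb R^{d\times K}$ have independent standard normal entries. The block $B_i$ consists of the atoms $\pm g_{ip}$, $1\le p\le P$, where $g_{ip}=\Phi_iz_p/\|\Phi_iz_p\|$. We consider two models.

- In the *rounded model*, $\theta=1$. We obtain $z_p$ and $\Phi_i$ by rounding each entry of $\zeta_p$ and $G_i$ to the nearest odd multiple of $d^{-2}$. If $K$ is even, the last entry of each $\zeta_p$ is rounded to the nearest even multiple instead. If $d$ is even, the same is done to the last row of each $G_i$.
- In the *damped model*, $\theta=1-1/d$, $z_p=\zeta_p$ and $\Phi_i=G_i$.

We consider $1\le m<N$ active blocks and assume, for a small $\alpha>0$, that
$$\log(dN)\le\alpha\log P,\qquad \log P\le\alpha K,\qquad mK\le\alpha d. \tag{2}$$
This allows dictionaries of polynomial size. For example, one may take $N=d^2$, $K=\lceil\log^2d\rceil$ and $P=d^A$, with a large constant $A$ and large $d$. Throughout the paper,
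$$n=mK,\qquad \lambda=\log P,\qquad \beta=\sqrt{2\lambda/K},\qquad b=\beta/\sqrt m=\sqrt{2\lambda/n}.$$
The number $\beta$ plays the role of the block redundancy parameter of [4]. Our analysis of the dynamics uses only the following properties.

*Definition 3:* Let $0<\varepsilon\le1/100$ and $P\ge2$. Consider $m$ blocks of rank $K$, with at most $2P$ atoms each, whose joint span $V$ has dimension $n$. The pursuit over these blocks is *$\varepsilon$-regular* if:

- (R1) $\sum_i\|\Pi_ix\|^2\ge(1-\varepsilon)\|x\|^2$ for all $x\in V$.
- (R2) $\max_{a\in B_i}\langle a,x\rangle\ge(1-\varepsilon)\beta\|\Pi_ix\|$ for all $i$ and $x$.
- (R3) For each unit $x\in V_i$ and each $v\in[0,1]$, at most $P^{1+\varepsilon-v^2}$ atoms $a\in B_i$ satisfy $\langle a,x\rangle\ge v\beta$.
- (R4) $n\le P^\varepsilon$ and $\lambda\le\varepsilon K$.
- (R5) Either $\theta=1$ and $|\langle a,a'\rangle|\ge P^{-\varepsilon}$ for all atoms $a,a'$, or $P^{-\varepsilon}\le1-\theta\le\varepsilon$.

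Property (R4) gives $n\ge\lambda/\varepsilon$ and $\lambda\ge1/\varepsilon$. Properties (R1) and (R2) give
$$\max_a\langle a,x\rangle\ge(1-\varepsilon)^{3/2}\,b\,\|x\|,\qquad x\in V. \tag{3}$$

We shall use three standard estimates [15], [16]. Let $\nu$ be the uniform probability measure on the unit sphere $\mathbb S$ of an $n$-dimensional space. For a 1-Lipschitz function $F$ and $v\ge0$,
$$\nu\{F\ge\mathbb EF+v\}\le e^{-(n-1)v^2/2}. \tag{4}$$
For a unit vector $x$ and $0<v<1$,
$$\nu\{y:\langle x,y\rangle\ge v\}\le(1-v^2)^{(n-1)/2}, \tag{5}$$
and for fixed $v$ the two sides agree up to a factor $e^{o(n)}$. Finally, for $n\le d$, the singular values of a standard Gaussian $d\times n$ matrix lie within $\sqrt n+s$ of $\sqrt d$ with probability at least $1-2e^{-s^2/2}$.

Put $\gamma_{jp}=G_jz_p/\|z_p\|$. Conditionally on the pattern $(z_p)$ and on all blocks other than $B_j$, this is a standard Gaussian vector in $\mathbb R^d$.

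*Lemma 1:* In either model, along any sequence of parameters satisfying (2) with $\alpha\to0$, the following hold with probability tending to one.

1) For some deterministic $\varepsilon\to0$, the pursuit over every set $I$ of $m$ blocks is $\varepsilon$-regular.

2) Uniformly in $j$, $p$ and unit vectors $x$,
$$\langle g_{jp},x\rangle=(1+o(1))\,d^{-1/2}\big(\langle\gamma_{jp},x\rangle+O(1/d)\big). \tag{6}$$

3) Uniformly in $I$, $j\notin I$ and $p$, the projection of $\gamma_{jp}$ onto $V_I$ has norm at most $(1+o(1))\sqrt n$.

*Proof of Lemma 1.* Let $G_I$ and $\Phi_I$ be the concatenations of the matrices indexed by $I$. Rounding changes $\zeta_p$ and $G_I$ by at most $1/d$ in norm. There are at most $N^m\le e^n$ sets $I$. The singular value estimate with $s=2\sqrt n$ therefore shows that all $\Phi_I$, and hence all $\Phi_i$, have singular values $(1+o(1))\sqrt d$. This proves (6). It also proves (R1), since for $x\in V_I$,
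$$(1+o(1))\,d\sum_{i\in I}\|\Pi_ix\|^2=\|\Phi_I^Tx\|^2\ge(1-o(1))\,d\,\|x\|^2 .$$

Part 3 follows from Gaussian concentration and a union bound over at most $N^{m+1}P\le e^{3\alpha n}$ triples. In the same way, $\lambda=o(K)$ gives $\|z_p\|=(1+o(1))\sqrt K$ for all $p$. Thus, with $y=\Phi_i^Tx/\|\Phi_i^Tx\|$,
$$|\langle g_{ip},x\rangle|=(1+o(1))\,\frac{|\langle z_p,y\rangle|}{\sqrt{2\lambda}}\;\beta\|\Pi_ix\|. \tag{7}$$

Fix a small $c>0$ and a $(1/K)$-net of the unit sphere of $\mathbb R^K$ with at most $(3K)^K=\exp(P^{o(1)})$ points. Replacing $y$ by a nearest net point and $z_p$ by $\zeta_p$ changes $\langle z_p,y\rangle$ by $o(1)$. For a fixed net point and $v\in[0,1]$, let $X_v$ count the indices $p$ with $|\langle\zeta_p,y\rangle|\ge v\sqrt{2\lambda}$. It is binomial with mean $P^{1-v^2+o(1)}$. Hence each of the events
$$X_{1-c}=0,\qquad X_v\ge P^{1+c-v^2}$$
has probability at most $\exp(-P^c)$ for large $P$. We take a union bound over the net and over a grid of values $v$ with mesh $c$. By (7), this gives (R2) and (R3) with $\varepsilon=O(c)$. We then let $c$ tend to zero slowly enough.

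Property (R4) follows from (2), and so does (R5) in the damped model. In the rounded model, $d^4\Phi_iz_p$ is an integer vector. Its entries are all odd, except that the last is even when $d$ is even. The inner product of two such vectors is therefore odd, and in particular nonzero. Consequently
$$|\langle a,a'\rangle|\ge \frac{d^{-8}}{2dK}\ge d^{-10}=P^{-o(1)}. \qquad\square$$

## III. Duration of Exact Block Selection

We can now state the main result. Define
$$m_*=\frac{\sqrt{2d\log P}}{K}=\beta\sqrt{\frac dK}.$$

*Theorem 1:* For every $\delta\in(0,1)$ there is $\alpha>0$ such that, under (2), the following hold in both the rounded and the damped model.

1) Suppose that $m\le(1-\delta)m_*$. With probability at least $1-\delta$, we have $\tau=\infty$ for every set $I$ of $m$ blocks and every $f\in V_I$.

2) Suppose that $m\ge(1+\delta)m_*$. Fix a set $I$ of $m$ blocks and draw $f$ uniformly from the unit sphere of $V_I$. With probability at least $1-\delta$ over the dictionary and the signal,
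$$(1-\delta)\Lambda\le\log\tau\le(1+\delta)\Lambda,\qquad \Lambda=\frac{mK}{2}\log\frac{m^2}{m^2-m_*^2}. \tag{8}$$

When $m\gg m_*$, we have $\Lambda\sim(d/mK)\log P$, which gives the formula in the introduction.

Let us compare $m_*$ with the bound of [4]. Applying (R2) to one atom of another block gives $\mu_B\ge(1-o(1))\sqrt{2\lambda/d}$. A union bound over pairs of atoms in (6) gives $\mu_B\le(2+o(1))\sqrt{\lambda/d}$. Hence $1/(2K\mu_B)$ has order $m_*/\log P$. This logarithmic factor is all that a refinement can gain, even one that is allowed to fail on half of the signals.

*Proof of Theorem 1, except the upper bound in (8).* It suffices to show that the probabilities tend to one along any sequence with $\alpha\to0$, and we may pass to subsequences. Put $u=m_*/m$, so that
$$u\sqrt n=b\sqrt d,\qquad nu^2=\frac{2d\lambda}{n}\ge\frac{2\lambda}{\alpha}. \tag{9}$$

In part 1, Lemma 1 shows that every wrong atom $g$ and every unit vector $x\in V_I$ satisfy
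$$\langle g,x\rangle\le(1+o(1))\sqrt{n/d}=(1+o(1))\,b/u\le(1-\delta+o(1))\,b.$$
By (3), a correct atom does strictly better. The next residual is then again in $V_I$, and induction gives $\tau=\infty$.

For part 2 we use the device of Tropp and Gilbert [8]. Let $x_t$ denote the normalized residuals of the pursuit *restricted* to the blocks in $I$. The restricted and full pursuits agree until time $\tau$, and the restricted one is independent of the matrices $G_j$ with $j\notin I$.

Let $y_{jp}$ be the direction of the projection of $\gamma_{jp}$ onto $V_I$. Conditionally on the pattern, the correct blocks and $f$, it is uniform on the sphere of $V_I$. By (3), (9) and Lemma 1, a first error at time $t$ requires
$$|\langle y_{jp},x_t\rangle|\ge(1-o(1))\,u$$
for some $j\notin I$ and some $p$. Since $u\le1/(1+\delta)$, estimate (5) bounds the probability of each such event by $e^{-(1-o(1))\Lambda}$. Moreover $\Lambda\ge nu^2/2$, so (9) gives $\log(NP)=o(\Lambda)$. A union bound over $j$, $p$ and $t\le e^{(1-\delta)\Lambda}$ proves the lower bound in (8). $\square$

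It remains to show that this union bound is sharp. That is the purpose of the next two sections.

## IV. Unpredictability of the Residual

We now fix an $\varepsilon$-regular pursuit on $V$. The signal $f$ lies on the unit sphere $\mathbb S$ of $V$, and no randomness of the dictionary is used. For $A\subset\mathbb S$, let $A^\delta$ be the set of points of $\mathbb S$ at distance at most $\delta$ from $A$.

*Definition 4:* Let $\tilde q_t$ be $q_t$ rounded down to a multiple of $n^{-6}$. The *record* of length $t$ is the string of symbols $w_s=(a_s,\tilde q_s)$, $0\le s<t$. A *$\delta$-predictor* assigns to each record, of any length $t$, a Borel set $A_t\subset\mathbb S$ with $\nu(A_t^\delta)\le e^{-\delta n}$.

A predictor thus reads the atoms and quantized coefficients produced so far, and names a small region in which it expects to find the residual. The next theorem says that it is usually wrong.

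*Theorem 2:* For every $\delta\in(0,1)$, the following holds when $\varepsilon$ is small enough. Fix an $\varepsilon$-regular pursuit, a $\delta$-predictor and an integer $T\ge n$. For all $f\in\mathbb S$ outside a set of measure at most $e^{-T}$:

1) at most $\delta T$ times $t<T$ satisfy $q_t>(1+\delta)b$;

2) at most $\delta T$ times $t<T$ satisfy $x_t\in A_t$.

The idea is as follows. There are about $P^T$ records of length $T$, and each is produced by a set of signals of measure at most about $P^{-T}$. Any property that substantially reduces the number of records must then be rare. We make this precise in two lemmas. In the rest of this section, implied constants depend only on $\delta$.

The number of symbols is at most
$$2mP(n^6+1)\le P^{1+7\varepsilon}. \tag{10}$$
Put $\phi(q)=\sqrt{1-\theta(2-\theta)q^2}$, so that $\|r_{t+1}\|=\phi(q_t)\|r_t\|$. For any string of symbols, define
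$$S(w_0,\dots,w_{j-1})=\sum_{l<j}\theta\,\tilde q_l\Big(\prod_{k<l}\phi(\tilde q_k)\Big)a_l .$$
Rounding changes each scalar factor by at most $\sqrt2\,n^{-3}$, and all these factors lie in $[0,1]$. Hence, for $j\le n$,
$$\Big\|x_t-S(w_t,\dots,w_{t+j-1})-\frac{r_{t+j}}{\|r_t\|}\Big\|\le\frac2n. \tag{11}$$

Next, put
$$\kappa=(1-4\varepsilon)\frac{b^2}{2}=(1-4\varepsilon)\frac\lambda n,\qquad \chi_t=\log\frac{\|r_t\|}{\|r_{t+1}\|}-\kappa .$$
The number $\chi_t$ is the decay at step $t$ in excess of the guaranteed rate $\kappa$. Since $\theta(2-\theta)\ge1-\varepsilon$, we have $\chi_t\ge(1-\varepsilon)q_t^2/2-\kappa$. Together with (3), this gives
$$\chi_t\ge0\ \text{ for all }t,\qquad \chi_t\ge\delta b^2\ \text{ if }q_t>(1+\delta)b. \tag{12}$$

*Lemma 2:* Let $T\ge1$ and $E\ge0$. The signals with a given record of length $T$ and with $\sum_{t<T}\chi_t\ge E$ form a set of measure at most $P^{-(1-7\varepsilon)T}e^{-(n-1)E}$.

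*Proof of Lemma 2.* The record determines the linear map
$$M=(\mathrm{Id}-\theta a_{T-1}a_{T-1}^T)\cdots(\mathrm{Id}-\theta a_0a_0^T)$$
on $V$. The signals in question satisfy $\|Mf\|\le\rho$, where $\rho=e^{-\kappa T-E}$. By taking the cone over this set, we see that its measure is at most the fraction of the unit ball on which $\|Mf\|\le\rho$.

If $\theta<1$, then $\det M=(1-\theta)^T\ge P^{-\varepsilon T}$. The fraction is therefore at most $\rho^nP^{\varepsilon T}$.

If $\theta=1$, the first factor projects onto $a_0^\perp$. Each later factor maps $a_{t-1}^\perp$ onto $a_t^\perp$ and multiplies $(n-1)$-dimensional volume by $|\langle a_{t-1},a_t\rangle|\ge P^{-\varepsilon}$. Let $\Omega_k$ be the volume of the unit ball of $\mathbb R^k$. The fraction is at most
$$\frac{2\Omega_{n-1}}{\Omega_n}\rho^{n-1}P^{\varepsilon T}\le n\rho^{n-1}P^{\varepsilon T}.$$

The last bound covers both cases. We conclude using $n\le P^{\varepsilon}$ and $(n-1)\kappa\ge(1-5\varepsilon)\lambda$. $\square$

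The proof also shows that $M\ne0$. The signals whose residual vanishes in finite time thus form a null set, which we discard.

For the second lemma, set
$$\sigma=\delta/2,\qquad \omega=\sigma\sqrt{\delta/2},\qquad L=\lceil\kappa^{-1}\log(1/\omega)\rceil .$$
Then $L=O(n/\lambda)$, so $L\le\delta n/4$ when $\varepsilon$ is small. Call a unit vector *slow* if the pursuit started from it satisfies $\sum_{j<L}\chi_j\le\sqrt\varepsilon$.

*Lemma 3:* Let $\varepsilon$ be small enough and let $\nu(A^\delta)\le e^{-\delta n}$. The slow vectors of $A$ have at most $P^Le^{-\delta n/2}$ distinct records of length $L$.

*Proof of Lemma 3.* We shall attach a short list of strings to every $y\in V$. The record of a slow vector $x$ will belong to the lists of many noisy versions $y=x+e$. A comparison of volumes will then bound the number of records.

Fix a slow $x\in A$, with residuals $r_j$ and selected atoms $a_j\in B_{i_j}$. Put $c_j=\langle r_j,a_j\rangle$ and $\rho_j=e^{-\kappa j}$. For $j<L$ we have $\rho_j\ge\omega$. Slowness, (3) and (R2) give
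$$c_j\ge(1-O(\sqrt\varepsilon))\,b\rho_j,\qquad c_j\ge(1-\varepsilon)\beta\|\Pi_{i_j}r_j\|. \tag{13}$$

Let $e$ be uniform in the ball of radius $\sigma$ in $V$, and put $v=2b\sqrt\varepsilon$. We say that $e$ is *good* if $\langle x,e\rangle\le v$ and, for all $j<L$,
$$\langle a_j,e\rangle\ge-v,\qquad \|\Pi_{i_j}(r_j+e)\|\le\sqrt{\|\Pi_{i_j}r_j\|^2+\sigma^2/m}+v .$$
Condition on $\|e\|$. Each left-hand side is then a 1-Lipschitz function of the direction of $e$. The inner products have mean zero, and the mean of the norm is at most the displayed square root. By (4), each of the $2L+1$ conditions fails with probability at most $e^{-2\varepsilon\lambda}\le n^{-2}$. At least half of the ball is therefore good.

For any $y\in V$ and any string of symbols, write $y_j=y-S(w_0,\dots,w_{j-1})$. Suppose that the string is the record of $x$ and that $y=x+e$ with $e$ good. Then (11) gives $\|y_j-(r_j+e)\|\le2/n\le v$. Using the second inequality of (13), we obtain
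$$\langle y_j,a_j\rangle\ge c_j-2v,\qquad \beta\|\Pi_{i_j}y_j\|\le\frac{\sqrt{c_j^2+\sigma^2b^2}}{1-\varepsilon}+2v .$$
The first inequality of (13) shows that $v=O(\sqrt\varepsilon)\,c_j$. Since $c\mapsto c/\sqrt{c^2+\sigma^2b^2}$ is increasing, there is a constant $C=C(\delta)$ such that
$$\langle y_j,a_j\rangle\ge v_j\,\beta\|\Pi_{i_j}y_j\|>0,\qquad v_j=(1-C\sqrt\varepsilon)\frac{\rho_j}{\sqrt{\rho_j^2+\sigma^2}} . \tag{14}$$
The numbers $v_j$ do not depend on $x$.

For arbitrary $y\in V$, let $W(y)$ be the set of all strings of length $L$ that satisfy (14) for every $j<L$. The vector $y_j$ is determined by $y$ and the preceding symbols. By (R3), the next symbol can be chosen in at most
$$m(n^6+1)P^{1+\varepsilon-v_j^2}\le P^{1+8\varepsilon-v_j^2}$$
ways. Comparison with an integral gives
$$\lambda\sum_{j<L}\frac{\rho_j^2}{\rho_j^2+\sigma^2}\ge\lambda\int_0^L\frac{e^{-2\kappa s}\,ds}{e^{-2\kappa s}+\sigma^2}\ge\frac n2\log\frac{1+\sigma^2}{\omega^2+\sigma^2}.$$
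Since $\lambda L=O(n)$, it follows that
$$|W(y)|\le P^L\,e^{O(\sqrt\varepsilon)n}\Big(\frac{\omega^2+\sigma^2}{1+\sigma^2}\Big)^{n/2}. \tag{15}$$

Every point $x+e$ with $x\in A$ and $e$ good lies in the set
$$Y=\{y\neq0:\ y/\|y\|\in A^\delta,\ \|y\|^2\le1+\sigma^2+2v\}.$$
This set has volume at most $e^{-\delta n}(1+\sigma^2+2v)^{n/2}\Omega_n$.

Let $R$ be the number of records to be bounded. Each of them belongs to $W(y)$ for all $y$ in a subset of $Y$ of volume at least $\sigma^n\Omega_n/2$. Hence
$$\tfrac12R\,\sigma^n\Omega_n\le\int_Y|W(y)|\,dy .$$
Inserting (15) yields
$$R\le2P^Le^{-\delta n+O(\sqrt\varepsilon)n}(1+\omega^2/\sigma^2)^{n/2}.$$
The last factor is at most $e^{\delta n/4}$, and the lemma follows for small $\varepsilon$. $\square$

*Proof of Theorem 2.* Apply Lemma 2 with $E=15\varepsilon b^2T$, and sum over all records using (10). Since $(n-1)E\ge15\varepsilon\lambda T$, the inequality
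$$\sum_{t<T}\chi_t\le15\varepsilon b^2T \tag{16}$$
holds outside a set of measure $P^{-\varepsilon T}\le n^{-T}$. By (12), inequality (16) implies part 1 as soon as $15\varepsilon\le\delta^2$.

Suppose now that $f$ satisfies (16) and violates part 2. Each $\chi_s$ occurs in at most $L$ intervals of length $L$. The number of times $t\le T-L$ at which $x_t$ is not slow is therefore at most
$$15\sqrt\varepsilon\,Lb^2T=O(\sqrt\varepsilon)\,T.$$
Also $L\le\delta T/4$. For small $\varepsilon$, there are thus at least $\delta T/2$ times $t\le T-L$ at which $x_t$ is slow and belongs to $A_t$. Among them we can choose $J\ge\delta T/(2L)$ times whose intervals $[t,t+L)$ are disjoint.

We count the records that such a signal can have. There are at most $2^T$ choices for the set of starting times. At each starting time $t$, the preceding symbols determine $A_t$. The next $L$ symbols form the record of the slow vector $x_t\in A_t$, so Lemma 3 applies to them. For all other symbols we use (10). The number of records is therefore at most
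$$2^T\,P^{(1+7\varepsilon)T}\exp\Big(-\frac{\delta^2nT}{4L}\Big).$$
Since $L=O(n/\lambda)$, the last factor is at most $P^{-cT}$ for some $c=c(\delta)>0$.

Lemma 2 with $E=0$ now bounds the measure of these signals by $2^TP^{(14\varepsilon-c)T}$. This is at most $n^{-T}$ when $16\varepsilon\le c$. Finally, $2n^{-T}\le e^{-T}$. $\square$

## V. Reaching a Wrong Atom

The natural predictor is the one that expects the residual to stay in the region it has already explored. Theorem 2 forces this region to keep growing, and it does so at the optimal exponential rate.

*Theorem 3:* Consider a sequence of $\varepsilon$-regular pursuits with $\varepsilon\to0$. Let $u\in(0,1)$ satisfy $u\to u_0<1$ and $nu^2/\log n\to\infty$. Fix $\eta>0$ and put
$$T=\big\lceil(1-u^2)^{-(1+\eta)n/2}\big\rceil .$$
There is $h>0$, depending only on $u_0$ and $\eta$, with the following property. For all $f\in\mathbb S$ outside a set of measure at most $e^{-T}$, a standard Gaussian vector $\gamma$ in $V$ satisfies
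$$\langle\gamma,x_t\rangle\ge(1+h/4)\,u\sqrt n\;\frac{q_t}{b}\qquad\text{for some }t<T \tag{17}$$
with probability $1-o(1)$, uniformly in $f$.

*Proof of Theorem 3.* We choose $h\in(0,1/5]$ below, and apply Theorem 2 with $\delta=h^2/100$. Note that $T\ge n$ eventually.

Call a time $t$ *calm* if $\tilde q_t\le(1+\delta)b$. This can be read from the record. It implies $q_t\le(1+2\delta)b$ for large $n$. To prove (17), it is therefore enough to find a calm $t<T$ with
$$\langle\gamma,x_t\rangle\ge(1+h/2)\,u\sqrt n. \tag{18}$$

Let $\tilde x_s$ be the unit vector in the direction of $S(w_s,\dots,w_{s+n-1})$. It is known from the record at time $s+n$. Since $\kappa n\to\infty$, estimates (11) and (12) show that $\|\tilde x_s-x_s\|=o(1)$ uniformly.

In each of the two cases below we define a $\delta$-predictor for $t<T$, and take $A_t=\emptyset$ afterwards. We then fix $f$ outside the exceptional set of Theorem 2. At least $T/2$ times $t<T$ are calm and satisfy $x_t\notin A_t$. From them we select a set $\mathcal T$ with $|\mathcal T|\ge T/(2n)$ whose elements differ by at least $n$.

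*Case $u_0=0$.* Choose $h$ with $(1-2h)(1+\eta)\ge(1+h)^2$. Define
$$A_t=\{x\in\mathbb S:\ \langle x,\tilde x_s\rangle\ge h\text{ for some }s\le t-n\}.$$
Here $\log T=o(n)$, so (4) gives
$$\nu(A_t^\delta)\le Te^{-(n-1)h^2/8}\le e^{-\delta n}$$
for large $n$. This is therefore a $\delta$-predictor.

Distinct $s,t\in\mathcal T$ satisfy $\langle x_s,x_t\rangle\le2h$, so $\|x_s-x_t\|^2\ge2(1-2h)$. We now use the Sudakov–Fernique inequality [16]: of two centered Gaussian vectors, the one with larger mean square increments has the larger expected maximum. Comparison with independent variables of variance $1-2h$ gives
$$\mathbb E\max_{t\in\mathcal T}\langle\gamma,x_t\rangle\ge(1-o(1))\sqrt{2(1-2h)\log|\mathcal T|}\ge(1+h-o(1))\,u\sqrt n .$$
The last step uses $2\log|\mathcal T|\ge(1+\eta-o(1))nu^2$. The maximum is a 1-Lipschitz function of $\gamma$, so its variance is at most one. Since $u\sqrt n\to\infty$, (18) holds with probability $1-o(1)$.

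*Case $u_0>0$.* Choose $u_1\in(u_0,1)$ with $1-u_1^2>(1-u_0^2)^{1+\eta}$, and put $h=(u_1-u_0)/5$. Let
$$C(x)=\{y\in\mathbb S:\langle x,y\rangle\ge u_1\},\qquad p_0=\nu(C(x)).$$
By the sharpness of (5), $Tp_0/n\to\infty$. Define the explored regions
$$U_t(v)=\{y\in\mathbb S:\ \langle y,\tilde x_s\rangle\ge v\text{ for some calm }s\le t-n\}.$$
If $\nu(U_t(u_1-2h))\le e^{-2\delta n}$, put
$$A_t=\{x\in\mathbb S:\ \nu\big(C(x)\cap U_t(u_1-h)\big)\ge p_0/2\}.$$
Otherwise put $A_t=\emptyset$.

We check that this is a $\delta$-predictor. Let $x\in A_t$ and $\|x'-x\|\le\delta$. The plane rotation taking $x$ to $x'$ moves each unit vector by at most $\delta\le h$. Hence $\nu(C(x')\cap U_t(u_1-2h))\ge p_0/2$. The average of this measure over all $x'\in\mathbb S$ is $p_0\,\nu(U_t(u_1-2h))$. Markov's inequality thus gives
$$\nu(A_t^\delta)\le2e^{-2\delta n}\le e^{-\delta n}.$$

We claim that
$$\nu\big(U_T(u_1-2h)\big)>e^{-2\delta n}. \tag{19}$$
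Suppose not. Since the regions increase with $t$, the first definition of $A_t$ applies at all times $t<T$. For each $t\in\mathcal T$, the set $C(x_t)\setminus U_t(u_1-h)$ then has measure at least $p_0/2$. These sets are disjoint, because $C(x_s)\subset U_t(u_1-h)$ whenever $s<t$ both lie in $\mathcal T$. Hence $Tp_0/(4n)\le1$, a contradiction.

Let $F(y)$ be the maximum of $\langle y,\tilde x_s\rangle$ over calm $s\le T-n$. This function is 1-Lipschitz. By (4) and (19), its mean is at least $u_1-5h/2$. Applying (4) to $-F$ shows that $F(\gamma/\|\gamma\|)\ge u_1-3h$ with probability $1-o(1)$. On this event, some calm $s<T$ satisfies
$$\langle\gamma,x_s\rangle\ge(u_1-4h)\|\gamma\|=(u_0+h)\|\gamma\| .$$
Since $\|\gamma\|/\sqrt n\to1$ in probability, (18) follows. $\square$

*End of the proof of Theorem 1.* Pass to a subsequence along which $u=m_*/m$ converges. Its limit is at most $1/(1+\delta)$, and (9) gives $nu^2/\log n\to\infty$. By Lemma 1, the pursuit restricted to $I$ is $o(1)$-regular with probability tending to one.

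Condition on the pattern, the correct blocks and $f$, and fix one index $j\notin I$. We apply Theorem 3 with $\eta=\delta/2$, taking for $\gamma$ the projection of $\gamma_{j1}$ onto $V_I$. By (6), (9) and (17), with probability tending to one there is a time $t<T=\lceil e^{(1+\delta/2)\Lambda}\rceil$ such that
$$\langle g_{j1},x_t\rangle\ge(1+h/4-o(1))\,q_t>q_t .$$
If the full pursuit has made no error before time $t$, its normalized residual is $x_t$, and it must make an error at that time. Hence $\tau<T\le e^{(1+\delta)\Lambda}$. $\square$

The proof uses a single wrong atom, so the errors are not caused by a large number of competing blocks. It also needs very little randomness in the signal. The exceptional set has measure at most $e^{-T}$, and $T\ge P^{1/\alpha}$. Thus (8) remains true for any signal distribution that is chosen independently of the wrong blocks and has density at most $e^{P}$ with respect to $\nu$.

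## VI. Conclusions and Open Questions

For the two models of Definition 2, in the regime (2), we have determined how long Matching Pursuit selects correct blocks. A random signal has asymptotically the same threshold for permanent success as the worst signal. The reason is that the pursuit keeps producing new residual directions until one of them is unfavorable. Randomness of the signal does secure a long period without errors, whose length is given by (8). In these models, a guarantee for typical signals above the threshold must therefore limit the number of iterations.

Several questions remain.

- For pure MP on the unrounded Gaussian dictionary, part 1 of Theorem 1 and the lower bound in (8) hold with the same proofs, since they do not use (R5). We have not proved the upper bound in that case. Our volume estimate needs to exclude almost exactly orthogonal atoms.
- Our regime contains neither blocks of small fixed rank, as in the experiment of [4], nor ordinary incoherent dictionaries, for which $K=1$. We do not know whether typical and worst-case thresholds agree there.
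- We have followed the pursuit only until its first error. It would be interesting to know how many wrong blocks it eventually uses, and how they affect its rate of convergence.
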